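# Learning How a Dynamic Network Changes from Fewer Events than Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank methods for continuous-time networks first estimate a subspace describing the nodes, and then an affinity function describing how latent factors interact over time. The first stage needs many events per node. We ask whether the second stage needs the first.

With $N$ nodes and $M\ll N$ events, almost every node goes unobserved. Nevertheless, if the latent factors have linearly independent activity profiles, the whole affinity function can be estimated consistently exactly when $M\gg N^{2/3}$, at every fixed rank $D\ge2$. We determine the local minimax risk over Sobolev ellipsoids, including its constant. It is the risk of a white noise model with effective sample size of order $M^3/N^2$, and a wavelet estimator built from paths of three events attains it.

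Without the independence assumption, we find the optimal precision for dating a change. It is $N^{k-1}/M^k$ for an integer $k$ attached to the change. A confidence set with finite-sample coverage attains it without knowing $k$ and without logarithmic loss. We also compute exactly the largest finite $k$ in a model with $D$ blocks, which grows like $3^{D/3}$.

## 1 Introduction

A dynamic network is a list of events $(u,v,t)$, each recording that node $u$ contacted node $v$ at time $t$. The COSIP model of Romero, De Bie, Heard and Modell [1] treats these events as Poisson processes with intensity matrix $US(t)U^\top$. The subspace $U$ describes the nodes, and the affinity function $S$ describes the evolution of the network. Their method, ANIE, estimates $U$, projects wavelet coefficients of the data onto the estimate, and thresholds the results.

The guarantee for the first stage of ANIE requires many more than $\log^3N$ events per node. Yet an analyst who wants to know when communities merged needs only $S$, a small matrix-valued function whose size does not depend on $N$. This suggests a question. *How accurately can the affinity function be learned when the subspace cannot be?* It arises, for instance, when only a thin random sample of a large event stream is kept.

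Time stamps make the problem tractable. A node seen at night is somewhat more likely to belong to a community that is active at night. This is far too little information to classify the node. But if both endpoints of an event have each been seen once more, the two extra time stamps act as noisy labels for that event. There are about $M^3/N^2$ such paths of three events. We show that, to first order, they carry all the information about the hardest part of $S$.

**Contributions.** Section 3 approximates a sparse dynamic network in total variation by a Poisson process of trees, which yields lower bounds for all estimators. Section 4 introduces TRACE (**TR**ee-based **A**ffinity **C**oefficient **E**stimation) and gives our two main results: the exact asymptotic minimax risk for $S$ (Theorem 4.2) and the optimal precision for dating a change (Theorem 4.3). Section 5 determines which precisions can occur. Proofs are in the appendix.

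## 2 Related Work

**Low-rank intensity estimation.** Spectral methods [1, 2, 3], tensor methods [4] and Poisson block models [5] estimate temporal structure together with a representation of each node. We know of no earlier rate for the affinity function when the number of events per node tends to zero.

**Change points in networks.** The closest result is by Wang, Yu and Rinaldo [6], in discrete time. They show that consistent localization is impossible in the worst case below a constant number of events per node. With logarithmic degrees in each snapshot, they obtain optimal localization up to logarithms. Theorem 4.3 treats each model separately and shows that their barrier applies only to changes of infinite order.

**Subgraph counts.** The importance of trees in sparse graphs is classical. Trees with $k$ edges appear at $N^{1-1/k}$ edges [7], and small components resemble multitype branching processes [8]. Bickel, Chen and Levina [9] fit static block models by tree counts when degrees are bounded away from zero, under a linear independence condition similar to ours. Abbe, Li and Sly [10] learn static graphons at constant degree above a Kesten–Stigum threshold. Our use of pairs to fix coordinates and triples to recover operators comes from spectral learning of hidden Markov models [11].

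**Colour refinement.** Tree counts characterize colour refinement [12, 13]. Recent work gives exponential lower bounds on the size of distinguishing patterns of bounded treewidth [14, 15]. Theorem 5.1 solves a weighted analogue for trees exactly.

## 3 Affinity Estimation without a Subspace

### 3.1 A Low-Rank Model with Random Positions

Let $F$ be a compactly supported law on $\mathbb R^D$ with mean $m$ and $\mathbb E xx^\top=I$. The unobserved positions $x_1,\dots,x_N$ are independent draws from $F$ and form the rows of $X$. Fix $c_0\in(0,1/4]$. All affinity functions $S:[0,1]\to\mathbb R^{D\times D}$ are measurable and satisfy
$$c_0\le x^\top S(t)y\le1\qquad(x,y\in\operatorname{supp}F).$$
Given $X$, the processes $\mathbb Y_{uv}$, $(u,v)\in[N]^2$, are independent and Poisson with intensities
$$\Lambda_{uv}(t)=\frac dN\,x_u^\top S(t)x_v .$$
This is a COSIP model whose subspace is spanned by $X$. We write $P_S$ for the law of the events. Their number $M$ is of order $Nd$, and in expectation at most $2dN$ nodes take part in any event.

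Put $S(\phi)=\int\phi S\,dt$, $\bar S=S(1)$, $\|S\|^2=\int\|S(t)\|_F^2dt$, and
$$n_k=Nd\min(1,d)^{k-1}.$$
Note that $\|S(t)\|_F^2=\mathbb E(x^\top S(t)y)^2\le1$. Constants $c,C$ may depend on the model and on fixed tuning parameters, but never on $N$ or $d$.

Rotating $F$ and $S$ together does not change the law of the data. Since $m\ne0$, we take $m$ to be a positive multiple of $e_1$ and use the loss
$$\varrho(\hat S,S)=\min\{\|O\hat SO^\top-S\|:\ O\text{ orthogonal},\ Oe_1=e_1\}.$$

### 3.2 Activity, Structure and the Order of a Change

A *mark* $z$ is a time together with a direction, and $dz$ is Lebesgue measure on two copies of $[0,1]$. Define
$$a(t,\mathrm{out})=S(t)m,\qquad a(t,\mathrm{in})=S(t)^\top m .$$
Then $z\mapsto x^\top a(z)$ is the activity profile of a node at position $x$.

**Assumption A.** The vectors $a(z)$ span $\mathbb R^D$.

In a block model, this says that the blocks have linearly independent activity profiles. Perturbations of $S$ with values in
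$$\mathcal H=\{H:Hm=H^\top m=0\}$$
leave every profile unchanged. These purely structural directions account for $(D-1)^2$ of the $D^2$ coordinates of $S$.

For an oriented tree $T$ whose edges $e=(e^-,e^+)$ carry matrices $A_e$, let
$$\hom(T)=\mathbb E\prod_e x_{e^-}^\top A_e\,x_{e^+},$$
where the vertices receive independent positions from $F$.

**Definition (Order).** Let $\mathcal S$ be a linear space of matrices closed under transposition. The *order* of $H$ relative to $\mathcal S$ is the least number of edges in a tree $T$ with $\hom(T)\ne0$, one edge of which carries $H$ while the others carry elements of $\mathcal S$. The order is $\infty$ if there is no such tree. By default, $\mathcal S$ is the smallest such space containing $S(t)$ for almost every $t$.

### 3.3 A Sparse Network as a Poisson Process of Trees

Let $\mathbb T_n$ be the set of oriented trees on $[n]$. Give each $T\in\mathbb T_n$, with time stamps $\mathbf t\in[0,1]^{n-1}$ on its edges, the measure $d\nu=(Nd^{n-1}/n!)\,d\mathbf t$. With $\deg(x)=x^\top(\bar S+\bar S^\top)m$, define
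$$w_S(T,\mathbf t)=\mathbb E\Big[\prod_e x_{e^-}^\top S(t_e)x_{e^+}\prod_{u=1}^ne^{-d\deg(x_u)}\Big].$$

**Theorem 3.1 (Forest approximation).** *Let $d\le1/8$. Form $\nu$ and $w_S$ with $\tilde N=N+N^{2/3}$ and $\tilde d=d\tilde N/N$ in place of $N$ and $d$. Draw a Poisson process of trees with intensity $w_S\,d\nu$. Number all its vertices in random order and keep the first $N$, adding isolated vertices if necessary. The resulting network is within total variation distance $C(d+1/N)$ of $P_S$, where $C$ depends only on $D$.*

**Corollary 3.2.** *Let $S$ and $S'=S+f(t)H$ take values in $\mathcal S$, and let $H$ have order at least $k$ relative to $\mathcal S$. For all sufficiently small $d$,*
$$\mathrm{TV}(P_S,P_{S'})\le C(d+1/N)+C\|f\|_2\sqrt{Nd^k}.$$
*The last term is absent if $k=\infty$, and the constants do not depend on $f$.*

## 4 TRACE: Tree-based Affinity Coefficient Estimation

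### 4.1 Pattern Counts and Basis Decomposition

A *pattern* is an oriented tree $T$ with $k$ edges, each carrying a function $\phi_e$ with $\|\phi_e\|_2\le1$. A *copy* of $T$ consists of a map from its vertices to $[N]$, not necessarily injective, and $k$ distinct events joining the corresponding ordered pairs of nodes. Its weight is $\prod_e\phi_e(t_e)$.

Let $Y_T$ be the total weight of all copies, and call $Y_T/(Nd^k)$ the *normalized count*. Define $\hom(T)$ using the matrices $S(\phi_e)$, and let $\hom_N(T)$ be the same quantity under the empirical law of $x_1,\dots,x_N$.

**Lemma 4.1.** *For every $d>0$,*
$$\mathbb E[Y_T\mid X]=Nd^k\hom_N(T),\qquad \operatorname{Var}(Y_T\mid X)\le C_k\frac{(Nd^k)^2}{n_k},\qquad \mathbb E\big(\hom_N(T)-\hom(T)\big)^2\le\frac{C_k}N .$$

Let $(\phi^b)_{b\ge1}$ be an orthonormal wavelet basis of $L^2[0,1]$, such as the Haar basis or a boundary-adapted Daubechies basis. For $b=2^j+i+1$ with $0\le i<2^j$, we require that $\phi^b$ is bounded by $C2^{j/2}$ and supported within $C2^{-j}$ of $t_b=i2^{-j}$. Fix $s>0$ and set $\omega_b=2^{js}$. We treat $b=1$ as having $j=i=0$. The Sobolev norm is
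$$\|S\|_{(s)}^2=\sum_b\omega_b^2\|S(\phi^b)\|_F^2 .$$

### 4.2 First Stage: Coordinates from Pairs of Events

Divide $[0,1]$ into $2^K$ equal *bins*. A binned mark $p$ is a bin together with a direction. Put $h_p=\int_pa(z)\,dz$ and $h_0=m$. To *attach $p$* to a vertex is to add a pendant edge with the direction of $p$, carrying the indicator of its bin.

A vertex with $p$ and $q$ attached has $\hom(T)=h_p^\top h_q$. We factor the matrix of these normalized counts using its top $D$ eigenpairs, obtaining vectors $\hat h_p$. A vertex with only $p$ attached has $\hom(T)=m^\top h_p$, and least squares on these counts gives $\hat h_0$. Finally, we rotate all the estimates so that $\hat h_0$ points along $e_1$. No position of any node is estimated.

### 4.3 Second Stage: Affinity Coefficients from Paths

Take an edge carrying $\phi$, attach $p$ to its tail and attach $q$ to its head. The index $0$ means that nothing is attached. The normalized count $\hat R_{pq}(\phi)$ of this pattern estimates
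$$R_{pq}(\phi)=h_p^\top S(\phi)h_q .$$
Let $J$ be the bin containing $t_b$. Set $\hat r_{pq}=\hat R_{pq}(1_J)/|J|$ when $p,q\neq0$. Otherwise set $\hat r_{pq}=\eta$, a small constant. Define
$$\hat B_b=\arg\min_B\sum_{p,q}\frac{\big(\hat R_{pq}(\phi^b)-\hat h_p^\top B\hat h_q\big)^2}{\hat r_{pq}} .$$
The estimator $\hat S$ is the projection of $\sum_b\lambda_b\hat B_b\phi^b$ onto the ball $\|S\|\le1$. Here $\lambda_b=(1-\mu\omega_b)_+$, except that coefficients with $b\le\log n_3$ are not shrunk. If any step is undefined, we return $0$.

The benchmark is Pinsker's asymptotic minimax risk [16] for an ellipsoid of radius $L$ in white noise of variance $\tau$:
$$\mathcal R(\tau)=\min_{\mu>0}\Big\{L^2\mu^2+\tau\sum_b(1-\mu\omega_b)_+^2\Big\}\asymp\tau^{2s/(2s+1)}\qquad(\tau\to0).$$

**Theorem 4.2 (Exact minimax risk).** *Fix $D\ge2$, $F$ and $s,L>0$. Let $S_0$ be continuous and satisfy Assumption A, with $\|S_0\|_{(s)}<\infty$ and $c_0<x^\top S_0(t)y<1$. Using the profiles of $S_0$, define a positive definite quadratic form on $\mathcal H$ and a constant $V$ by*
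$$\mathcal I_t(H)=\iint\frac{\big(a(z)^\top Ha(z')\big)^2}{a(z)^\top S_0(t)a(z')}\,dz\,dz',\qquad V=\int_0^1\operatorname{tr}\big(\mathcal I_t^{-1}\big)\,dt,$$
*where $\mathcal H$ has the Frobenius inner product. For small $\varepsilon>0$, let*
$$\Theta_\varepsilon=\{S:\ \sup_t\|S(t)-S_0(t)\|_F\le\varepsilon,\ \|S-S_0\|_{(s)}\le L\},\qquad r_N(\varepsilon)=\inf_{\hat S}\sup_{S\in\Theta_\varepsilon}\mathbb E\varrho^2(\hat S,S).$$

1. *If $d\to0$ and $Nd^3\to\infty$, then*
$$\liminf_{N\to\infty}\frac{r_N(\varepsilon)}{\mathcal R\big(V/(Nd^3)\big)}\ge1\qquad\text{and}\qquad\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac{r_N(\varepsilon)}{\mathcal R\big(V/(Nd^3)\big)}=1.$$
*TRACE attains the upper bound with suitable tuning.*
2. *If $Nd^3$ is bounded, then $\liminf_Nr_N(\varepsilon)>0$.*

Since $Nd^3\asymp M^3/N^2$, the threshold for consistency is $M\asymp N^{2/3}$, and the rank affects only the constant. The lower bound allows the estimator to know $F$ and $S_0$, whereas TRACE depends on them only through its tuning. For bounded $d$ that does not tend to zero, the same proof bounds the risk of TRACE by $O(n_3^{-2s/(2s+1)})$.

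### 4.4 Dating a Change by Multiscale Testing

We now drop Assumption A. Suppose that on a known interval $\mathcal W$,
$$S(t)=A+H\,1\{t\ge\theta\},\qquad H\ne0,$$
with $\theta$ in the interior of $\mathcal W$. Outside $\mathcal W$, the function $S$ is arbitrary. We keep the form of the Z-score in [1], but replace the estimated subspace by other node weights.

**Weights.** Fix $K\ge2$. As in colour coding [17], give each event an independent uniform colour in $[K]$, and write $\mathbb Y^i$ for the events of colour $i$. Consider every oriented tree with at most $K$ edges in which one edge is distinguished and the others carry indicators of bins. Give its edges distinct colours, with colour 1 on the distinguished edge.

Deleting that edge leaves two trees, rooted at its tail and head. Let $g_u$ and $g'_v$ count their colour-respecting copies rooted at $u$ and $v$. The *size* of the pair $(g,g')$ is the number of edges in the original tree.

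We add one more pair and assign it size 1. It consists of sign vectors that maximize $g^\top\mathbb Y^2(\psi_{\mathcal W})g'$ up to an absolute factor $\gamma_0\in(0,1]$, which can be found in polynomial time [18]. Here $\psi_I$ denotes the $L^2$-normalized Haar function of an interval $I$. Let $Q$ be the total number of pairs.

**Tests.** The *windows* of level $j\ge0$ are the half-open subintervals of $\mathcal W$ of length $2^{-j}|\mathcal W|$, starting from its left end and shifted in steps of half that length. For each pair and window, put
$$Z_I=\frac{\sum_{u,v}g_ug'_v\,\mathbb Y^1_{uv}(\psi_I)}{\big(\sum_{u,v}(g_ug'_v)^2\,\mathbb Y^1_{uv}(\psi_I^2)\big)^{1/2}},\qquad\text{with }0/0=0.$$
Let $\hat n_k=M\min(1,M/N)^{k-1}$. Discard $t\in\mathcal W$ if some pair, of size $k$ say, and some window $I\not\ni t$ with $\hat n_k|I|\ge1$ satisfy
$$2e^{-Z_I^2/2}\le\frac{\alpha\,|I|}{12\,Q\,\hat n_k\,\big(|I|+\operatorname{dist}(t,I)\big)^2}.\tag{1}$$
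Let $\hat{\mathcal C}$ be the set of remaining points. Inverting multiscale tests in this way is a standard device; see [19].

**Theorem 4.3 (Optimal time resolution).** *Let $k$ be the order of $H$. Put $n_*=n_k$ if $k<\infty$, and $n_*=Nd$ otherwise. There are positive constants $K_0,d_0,d_1,c,C$ with the following properties.*

1. *For all $N$, $d$ and $K$, we have $\mathbb P(\theta\in\hat{\mathcal C})\ge1-\alpha$.*
2. *Fix $K\ge K_0$, and suppose that $k<\infty$ or $d\ge d_1$. Then for all $r\ge2$,*
$$\mathbb P\big(\exists\,t\in\hat{\mathcal C}:|t-\theta|>r/n_*\big)\le C\Big(\frac{\log r}r+\frac1N\Big).$$
3. *For large $N$, moving the change to any $\theta'\in\mathcal W$ with $|\theta'-\theta|\le c/n_*$ changes the law of the data by at most $1/2$ in total variation. If $k=\infty$ and $d\le d_0$, this holds for every $\theta'\in\mathcal W$.*

For finite $k$ and $M\le N$, the optimal precision is therefore of order $N^{k-1}/M^k$. Knowing the entire model except $\theta$ does not improve this order.

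### 4.5 Parameter Selection and Computational Cost

The estimator of Section 4.3 uses $D$ and the scale $d$. Its tuning constant $\mu$ is the minimizer in $\mathcal R(V/n_3)$. The confidence set needs only $K$ and $\alpha$ in addition to $N$ and $\mathcal W$. It suffices that $K\ge k$, when $k$ is finite, and that the bin integrals of $S$ and their transposes span $\mathcal S$.

Path counts follow from event counts per node and per pair. Each tree weight takes one pass over the events per edge of the tree. The number of trees, however, grows quickly with $K$.

## 5 Examples

**Two communities.** Let $x=(1,\pm1)$ with equal probabilities, and let $S$ be symmetric. Then $S_{11}$ is the overall volume, $S_{12}$ measures the difference in activity between the communities, and $S_{22}$ measures assortativity. The definition of order and Theorem 4.3 give the following.

| Change | Order | Events needed | Precision for $M\ll N$ |
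|---|---|---|---|
| $S_{11}$ jumps | 1 | $M\gg1$ | $1/M$ |
| $S_{12}$ jumps but $S_{11}$ does not | 2 | $M\gg N^{1/2}$ | $N/M^2$ |
| Only $S_{22}$ jumps, and $S_{12}\not\equiv0$ | 3 | $M\gg N^{2/3}$ | $N^2/M^3$ |
| Only $S_{22}$ jumps, and $S_{12}\equiv0$ | $\infty$ | $M\ge CN$ | no consistent dating |

In the third row, the difference in activity may occur long before or long after the change itself.

**Higher orders.** Define $\ell(1)=0$ and
$$\ell(D)=\max_{1\le n<D}n\big(\ell(D-n)+1\big).$$

**Theorem 5.1 (Possible orders).** *Every positive integer is the order of a change in some model of rank at most 4. Among block models, where $F$ has exactly $D$ atoms, the largest finite order is exactly $2\ell(D)+1\asymp3^{D/3}$.*

For $D=2,\dots,8$, these maxima are $3,5,9,13,21,31,45$. Thus a change among five communities can either be dated consistently from $M\gg N^{12/13}$ events, or requires a number of events of order $N$. The exponent $12/13$ is attained.

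## 6 Discussion and Conclusion

The evolution of a low-rank network can be learned well before its nodes can be placed. Under Assumption A, not knowing the subspace reduces the effective sample size from $Nd$ to $Nd^3$. In general, the order of a change determines how precisely it can be dated.

Several questions remain. The exact constant is proved only for $d\to0$, and the tuning that attains it depends on the smoothness. For changes of infinite order, we locate the transition only between two constants $d_0$ and $d_1$. We assume fixed rank, independent positions and intensities of comparable size. The results are theoretical, and we have not assessed the constants on data.

# Appendix

We use three standard facts about Poisson processes with finite intensity.

- The expected sum of a function over ordered tuples of distinct points is its integral against the product intensity. This is the Mecke formula [20, Theorem 4.4].
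- Processes with intensities $w\,d\nu$ and $w'd\nu$ satisfy $\mathrm{TV}^2\le\int(\sqrt w-\sqrt{w'})^2d\nu$.
- The Fisher information of a smooth family of intensities is $\int(\partial w)^2/w\,d\nu$.

## A Proof of Theorem 3.1 and Corollary 3.2

**Poissonizing the nodes.** Consider a network with $n\sim\mathrm{Poisson}(\tilde N)$ nodes and the same rate $\tilde d/\tilde N=d/N$ per pair. Except with probability $C/N$, we have $n\ge N$, and then its first $N$ nodes have law $P_S$. It suffices to compare this network with the forest. We drop the tildes, so that now $d\le1/4$.

**Total mass.** Put $\bar M=Nd\,m^\top\bar Sm$. We claim that
$$\int w_S\,d\nu=N-\bar M.\tag{2}$$
Consider the branching process in which an individual at $x$ has Poisson out-children and in-children, with intensities $d\,x^\top S(t)y\,F(dy)\,dt$ and $d\,y^\top S(t)x\,F(dy)\,dt$. Its mean number of children is $d\deg(x)\le1/2$, so the process is almost surely finite. Summing the probabilities of all finite family trees gives, for each $x$,
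$$\sum_{n\ge1}\frac{d^{n-1}}{(n-1)!}\sum_{T\in\mathbb T_n}\int\mathbb E\Big[\prod_ex_{e^-}^\top S(t_e)x_{e^+}\prod_ue^{-d\deg(x_u)}\,\Big|\,x_1=x\Big]d\mathbf t=1.$$
Averaging over $x$ gives $\int|V(T)|\,w_S\,d\nu=N$. A tree with a distinguished edge splits into an ordered pair of rooted trees. Applying the identity to both gives $\int|E(T)|\,w_S\,d\nu=Nd\,\mathbb E[x^\top\bar Sy]=\bar M$. Subtraction proves (2).

**Comparing densities.** The joint density of the number of nodes, their positions and the events is
$$p=e^{-N}\frac{N^n}{n!}\exp\Big(-\frac dN\sum_{u,v}x_u^\top\bar Sx_v\Big)\prod_e\frac dN\,x_{e^-}^\top S(t_e)x_{e^+}.$$
With $\xi=\sum_ux_u-Nm$, we have
$$\frac dN\sum_{u,v}x_u^\top\bar Sx_v=\frac dN\xi^\top\bar S\xi+d\sum_u\deg(x_u)-\bar M.$$
Set $q=p\exp(d\,\xi^\top\bar S\xi/N)$ on forests and $q=0$ elsewhere, counting loops and multiple edges as cycles. Integrating the positions out of $q$ gives
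$$e^{-N+\bar M}\frac1{n!}\prod_{\text{components }T}Nd^{|E(T)|}\,w_S(T,\mathbf t).$$
By (2), this is exactly the density of the randomly numbered Poisson forest. In particular, $q$ is a probability density, and
$$\mathrm{TV}(p,q)=\int(p-q)_+\le\mathbb P_p(\text{there is a cycle})+\frac dN\,\mathbb E_p|\xi^\top\bar S\xi|.$$
The expected number of cycles is at most $\sum_{j\ge1}(2d)^j\le4d$. Also $\|\bar S\|_F\le1$ and $\mathbb E_p|\xi|^2=ND$. The distance is therefore at most $(4+D)d$. ∎

**Proof of the corollary.** We may assume that the kernel $x^\top Hy$ is bounded by 1 in absolute value. Cayley's formula and the bounds on $S$ give
$$|\mathbb T_n|/n!\le(2e)^n,\qquad w_S\ge(c_0/e)^n.\tag{3}$$
Expand the exponential in $w_S$. Its $r$th term is $(-d)^r/r!$ times a sum of $(2n)^r$ tree densities. Each is obtained by attaching to $T$ a total of $r$ pendant edges carrying $\bar S$, and so has $j=n-1+r$ edges.

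Replace $S$ by $S'$ one edge at a time. Each difference is $f(t_e)$ or $\int f$ times the density of a tree with one edge carrying $H$. That density is at most 1 in absolute value, and it vanishes if $j<k$. Hence
$$\int(w_S-w_{S'})^2d\mathbf t\le\|f\|_2^2\Big(\sum_{r:\,j\ge k}\frac{(2n)^r}{r!}d^rj\Big)^2\le\|f\|_2^2\,e^{4n}\sum_{r:\,j\ge k}d^rj^2 .$$
Using (3) and summing over $n\le j+1$, we obtain
$$\int(\sqrt{w_S}-\sqrt{w_{S'}})^2d\nu\le N\|f\|_2^2\sum_{j\ge k}(Cd)^j.$$
For small $d$, the claim follows from Theorem 3.1. ∎

## B Proof of Lemma 4.1

The Mecke formula gives the mean. In the second moment, pairs of copies with no common event contribute exactly the squared mean.

Every other pair determines a nonempty matching between the edges of two copies of $T$. Gluing along this matching gives a connected graph with $j\in[k,2k-1]$ edges and at most $j+1$ vertices. Each edge contributes at most $d/N$, since $\int|\phi_e|\le1$ and $\int|\phi_e\phi_{e'}|\le1$. The expected total absolute weight of all pairs sharing an event is therefore at most
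$$C_kN\max(d^k,d^{2k-1})=C_k(Nd^k)^2/n_k.\tag{4}$$
Finally, $\hom_N(T)$ is a V-statistic with kernel bounded by 1, so its mean squared error is at most $C_k/N$. ∎

For colour-respecting copies, the same proof multiplies the mean by $K^{-k}$ and preserves (4).

**Covariance of path counts.** Suppose $d\to0$. Uniformly over $S$ and over $\|\phi\|_2=1$,
$$n_3\operatorname{Cov}\big(\hat R_{pq}(\phi),\hat R_{p'q'}(\phi)\big)=1\{p=p'\ne0,\ q=q'\ne0\}\;h_p^\top S(\phi^2)h_q+o(1).\tag{5}$$
Indeed, the conditional means have variance $O(1/N)=o(1/n_3)$, and counts with a zero index have variance $O(1/n_2)=o(1/n_3)$. For two paths of three edges, gluings with at least four edges contribute $O(Nd^4)$ before normalization. Gluings with three edges and at most three vertices contribute $O(d^3)$.

Any remaining gluing is an isomorphism of oriented paths. It preserves the middle edge, its tail and its head. Its weight vanishes unless $(p,q)=(p',q')$, in which case it gives the main term of (5).

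## C Proof of Theorem 4.2

For part 1, let $\tau=V/n_3$ and $\mathcal R=\mathcal R(\tau)$. Let $\mu$ be the minimizer defining $\mathcal R$, with $\lambda_b=(1-\mu\omega_b)_+$. Differentiation gives
$$L^2\mu=\tau\sum_b\omega_b\lambda_b,\qquad\mathcal R=\tau\sum_b\lambda_b.\tag{6}$$
If $j_*$ is the last level with $\lambda_b>0$, then $2^{j_*}\asymp n_3^{1/(2s+1)}$ and $\mathcal R\asymp\mu^2\asymp4^{-j_*s}\asymp2^{j_*}/n_3$.

### C.1 Upper bound

**Known design.** Fix $\gamma>0$. First run the least squares step with the true $h_p$ and with $r_{pq}=R_{pq}(1_J)/|J|$ for $p,q\ne0$. For large $K$ and small $\varepsilon$, the $h_p$ span $\mathbb R^D$ uniformly on $\Theta_\varepsilon$. The step is then a bounded linear map $\mathcal L_J$ satisfying $\mathcal L_JR(\phi)=S(\phi)$. Its normal matrix is the quadratic form
$$\mathcal M_J(B)=\sum_{p,q\ne0}\frac{(h_p^\top Bh_q)^2}{r_{pq}}+\frac1\eta\sum_{p=0\text{ or }q=0}(h_p^\top Bh_q)^2 .$$
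The second sum has kernel $\mathcal H$. As $\eta\to0$, the trace of $\mathcal M_J^{-1}$ thus tends to the trace of the inverse of the first sum restricted to $\mathcal H$. At $S_0$, that restriction is a Riemann sum for $\mathcal I_t$ with $t\in J$. Choosing $K$, then $\eta$, then $\varepsilon$, we can ensure that throughout $\Theta_\varepsilon$,
$$2^{-K}\sum_J\operatorname{tr}\mathcal M_J^{-1}\le(1+\gamma)V .$$

By uniform continuity of $S_0$ and positivity of the kernels, the same choices can ensure that $h_p^\top S((\phi^b)^2)h_q\le(1+\gamma/2)r_{pq}$ for $p,q\ne0$ and all large $b$. By (5), for large $N$ and $b$,
$$\operatorname{Cov}\big(\mathcal L_J\hat R(\phi^b)\big)\preceq(1+\gamma)\mathcal M_J^{-1}/n_3 .$$

The bias of each $\hat R(\phi^b)$ is $O(N^{-1/2})=o(n_3^{-1/2})$. The unshrunk coefficients contribute $O(\log n_3/n_3)=o(\mathcal R)$. The shrinkage bias has norm at most $\mu(L+o(1))$, because the part of $\|S_0\|_{(s)}$ from $b>\log n_3$ tends to zero. The risk with known design is therefore at most
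$$L^2\mu^2+(1+\gamma)^2\tau\sum_b\lambda_b^2+o(\mathcal R)\le\big((1+\gamma)^2+o(1)\big)\mathcal R .$$

**Estimated design.** Let $\delta$ be the largest error among the finitely many first-stage counts and weights $\hat r_{pq}$. Lemma 4.1 gives $\mathbb E\delta^2\le C/n_3$. The event $\delta>1/\log n_3$ has probability $o(\mathcal R)$, and the squared loss is always at most 4.

Outside this event, the Gram matrix $(h_p^\top h_q)$ is estimated within $C\delta$. It has rank $D$, and its positive eigenvalues are bounded below. Its factorization therefore gives $\hat h_p=Oh_p+O(\delta)$ for some orthogonal $O$, and the same follows for $p=0$. Since $h_0$ and $\hat h_0$ both point along $e_1$, we can change $O$ by $O(\delta)$ so that it fixes $e_1$. Thus
$$O^\top\hat B_bO=(\mathcal L_J+E_J)\hat R(\phi^b),\qquad\|E_J\|\le C\delta .$$
Write $\hat R=R+(\hat R-R)$. By Parseval's identity, the terms involving $E_J$ have total expected squared norm at most $C\,\mathbb E\delta^2+C\mathcal R/\log^2n_3=o(\mathcal R)$. The final projection cannot increase the loss. Since $\gamma$ was arbitrary, the upper bound follows.

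### C.2 Lower bound

**The prior.** Fix $\gamma\in(0,1)$ and an integer $r$. Let $\mathcal B$ consist of the indices in levels $j_*-r,\dots,j_*$. For $b\in\mathcal B$, let $(H_{bi})_i$ be an orthonormal eigenbasis of $\mathcal I_{t_b}$ in $\mathcal H$, with eigenvalues $\iota_{bi}$. Put
$$S=S_0+\sum_{b\in\mathcal B}\sum_i\vartheta_{bi}\,\phi^bH_{bi},\qquad\operatorname{Var}\vartheta_{bi}=\frac{(1-\gamma)\lambda_b}{(1-\lambda_b)\,n_3\,\iota_{bi}} .$$
The $\vartheta_{bi}$ are independent. Each has a rescaled version of one smooth, compactly supported density with mean 0, variance 1 and Fisher information at most $1+\gamma$.

On the support of this prior, $|\vartheta_{bi}|\le Cn_3^{-1/2}$. Localization of the wavelets then gives
$$\sup_t\|S(t)-S_0(t)\|_F\le\rho,\qquad\rho=C\sqrt{\mathcal R}\to0.$$
On each level $j$ in $\mathcal B$, we have $\sum_{b,i}\iota_{bi}^{-1}=2^j(V+o(1))$. Since $1-\lambda_b=\mu\omega_b$, equation (6) gives
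$$\mathbb E\|S-S_0\|_{(s)}^2\le(1-\gamma+o(1))L^2 .$$
This squared norm is a sum of $O(2^{j_*})$ independent terms, each of size $O(2^{-j_*})$. By Chebyshev's inequality, $S\in\Theta_\varepsilon$ with prior probability tending to 1.

**Removing the rotation.** Rotate a given estimator so that it is closest to $S_0$. If it is still farther than $2\rho$ from $S_0$, replacing it by $S_0$ lowers the loss on the support of the prior. We may thus assume that $\|\hat S-S_0\|\le2\rho$.

The rotation attaining $\varrho(\hat S,S)$ then satisfies $\|OS_0O^\top-S_0\|\le6\rho$. A rotation that fixes both $m$ and $S_0$ fixes every $a(z)$, and is the identity by Assumption A. Compactness gives $O=I+o(1)$ uniformly.

Let $\Pi$ be the projection onto the wavelets in $\mathcal B$. Since $\|\Pi\hat S\|\le2\rho+\|\Pi S_0\|=O(\rho)$,
$$\varrho^2(\hat S,S)\ge\|\Pi(O\hat SO^\top-S)\|^2\ge\|\Pi(\hat S-S)\|^2-o(\mathcal R).$$
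These losses are bounded by $9\rho^2=O(\mathcal R)$. At a cost of $o(\mathcal R)$, we may therefore ignore the constraint $S\in\Theta_\varepsilon$. By Theorem 3.1, we may also replace the data by the Poisson forest at the same cost. Note that $\tilde N\tilde d^3\sim n_3$.

**The information in one coefficient.** Perturbations in $\mathcal H$ leave $\deg$ and $a$ unchanged. Hence
$$\frac{\partial w_S}{\partial\vartheta_{bi}}=\sum_e\phi^b(t_e)\,w^e,$$
where $w^e$ is obtained from $w_S$ by putting $H_{bi}$ on the edge $e$. Because $\mathbb E[xe^{-d\deg(x)}]=m+O(d)$, each endpoint of $e$ that is a leaf contributes a factor $O(d)$ to $w^e$.

Trees with one edge therefore contribute $O(Nd^5)$ to the Fisher information, and trees with two edges contribute $O(Nd^4)$. By (3), trees with at least four edges contribute $O(Nd^4)$ in total.

For trees with three edges, $w^e=O(d)$ unless $e$ is the middle edge of a path. If that edge has time $t$ and the outer edges have marks $z,z'$, then
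$$w^e=a(z)^\top H_{bi}\,a(z')+O(d),\qquad w_S=a(z)^\top S_0(t)a(z')+o(1).$$
Each such path has $4!$ labellings, so $\nu$ gives these paths the measure $\tilde N\tilde d^3\,dz\,dt\,dz'$. The information for $\vartheta_{bi}$ is thus $n_3(\iota_{bi}+o(1))$, uniformly on the support of the prior.

**Summation.** The van Trees inequality [21] bounds the Bayes risk of a scalar parameter below by the reciprocal of the sum of its expected Fisher information and the Fisher information of its prior. Apply it to each $\vartheta_{bi}$, conditionally on the others. The risk of that coordinate is at least
$$\Big(\frac{1-\gamma}{1+\gamma}-o(1)\Big)\frac{\lambda_b}{n_3\,\iota_{bi}} .$$
The sum over coordinates is at least $\big(\frac{1-\gamma}{1+\gamma}-o(1)\big)\tau\sum_{b\in\mathcal B}\lambda_b$. By (6), the omitted levels account for at most $C2^{-r}\mathcal R$, with $C$ independent of $r$. Letting $N\to\infty$, then $r\to\infty$ and $\gamma\to0$, proves part 1.

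**Part 2.** Take $H=e_2e_2^\top\in\mathcal H$ and $S_1=S_0+\varepsilon'\phi^1H$. Every edge of a tree with at most two edges is pendant, so $H$ has order at least 3 relative to the space of all matrices. If $Nd^3$ is bounded, a small fixed $\varepsilon'$ gives $S_1\in\Theta_\varepsilon$ and, by Corollary 3.2, $\mathrm{TV}(P_{S_0},P_{S_1})\le1/2$ for large $N$. Rotations preserve traces, so $\varrho(S_0,S_1)\ge\varepsilon'/\sqrt D$. Le Cam's two-point bound completes the proof. ∎

## D Proof of Theorem 4.3

**Coverage.** If $\theta\notin I$, then $S$ is constant on $I$. Condition on $X$, on all counts $\mathbb Y^1_{uv}(I)$, and on every event other than those of colour 1 in $I$. This fixes $M$ and the weights. The remaining events have independent uniform times in $I$.

Thus $Z_I$ is a sum of independent random signs whose squared coefficients sum to at most 1. By Hoeffding's inequality, $2e^{-Z_I^2/2}$ is a valid conditional p-value.

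For one pair and one level, the right side of (1) at $t=\theta$ sums over windows to at most
$$\frac{\alpha}{12Q\,\hat n_k|I|}\cdot2\sum_{i\ge0}(1+i/2)^{-2}\le\frac{\alpha}{2Q\,\hat n_k|I|}.$$
Summing over the levels with $\hat n_k|I|\ge1$ gives at most $\alpha/Q$. A union bound proves part 1.

**Power of one test.** There is $j_0\ge1$ such that each level $j\ge j_0$ has a window $I_j$ containing $\theta$ in its middle half. For this window, $S(\psi_{I_j})=\beta_jH$ with $|\beta_j|\ge|I_j|^{1/2}/4$. We show that one pair satisfies
$$\mathbb P(|Z_{I_j}|\le z\mid\mathcal G)\le\frac{C(1+z^2)}{n_*|I_j|}\qquad\text{for all }j\ge j_0,\ z>0,\tag{7}$$
outside an event of probability $C/N$, for a suitable $\sigma$-field $\mathcal G$.

Suppose first that $k<\infty$. By Lebesgue differentiation and finite dimensionality, the bin integrals of $S$ and their transposes span $\mathcal S$ for all large $K$. Tree densities are multilinear, and transposing a matrix amounts to reversing its edge. Hence one of our trees with $k$ edges has nonzero density when its distinguished edge carries $H$. Except with probability $C/N$, its empirical density is at least half as large in absolute value.

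Take $\mathcal G=\sigma(X)$. The numerator of $Z_{I_j}$ is a coloured pattern count with conditional mean at least $cNd^k|I_j|^{1/2}$ in absolute value. The squared denominator is the weight of all pairs of copies that share the distinguished event. So (4) bounds both the variance of the numerator and the mean of the squared denominator. The inequalities of Chebyshev and Markov give (7).

Suppose now that $k=\infty$. Let $B=\mathbb Y^2(\psi_{\mathcal W})$ and $\bar B=\mathbb E[B\mid X]$, which is a fixed nonzero multiple of $(d/N)XHX^\top$. The columns of $X$ have bounded entries, and $X^\top X/N$ is close to $I$ with probability $1-C/N$. Testing $\bar B$ against rescaled columns of $X$ then shows that $\max g^\top\bar Bg'\ge c_1Nd$ over $[-1,1]^N\times[-1,1]^N$, and hence over sign vectors.

For fixed sign vectors, $g^\top(B-\bar B)g'$ is a compensated Poisson integral with bounded jumps and variance at most $Nd$. By Bernstein's inequality and a union bound,
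$$\max_{g,g'}|g^\top(B-\bar B)g'|\le\gamma_0c_1Nd/4$$
except with probability $2\cdot4^Ne^{-cNd}$. This probability is at most $C/N$ when $d\ge d_1$. The selected sign vectors then satisfy $g^\top\bar Bg'\ge\gamma_0c_1Nd/2$.

Take $\mathcal G=\sigma(X,\mathbb Y^2)$. The numerator of $Z_{I_j}$ has conditional mean at least $cNd|I_j|^{1/2}$ in absolute value. Its variance and the mean of the squared denominator are at most $Nd$. Again (7) follows.

**Length of the confidence set.** We may assume that $r$ exceeds a large constant and that $r<n_*$, since the claim is otherwise trivial. Except with probability $C/(Nd)\le C/r$, we have $M\asymp Nd$. The quantity $\hat n$ used in (1) for our pair is then of order $n_*$.

Summing (7) over levels shows that, except with probability $C(\log r/r+1/N)$,
$$Z_{I_j}^2\ge4\log(n_*|I_j|)\qquad\text{whenever }j\ge j_0\text{ and }n_*|I_j|\ge2^{-j_0}r .$$
Let $|t-\theta|>r/n_*$, and take the smallest $j\ge j_0$ with $|I_j|<|t-\theta|$. Then $t\notin I_j$ and $|t-\theta|\le2^{j_0}|I_j|$, so the display applies. The left side of (1) is at most $2(n_*|I_j|)^{-2}$, and the right side is at least $c(n_*|I_j|)^{-1}$. For large $r$, the point $t$ is discarded. This proves part 2.

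**Lower bound.** Moving the change adds $fH$ to $S$, with $\|f\|_2^2=|\theta-\theta'|$, and keeps its values in $\mathcal S$. For $d\le d_0$, part 3 follows from Corollary 3.2. For $d>d_0$, we have $n_*\asymp Nd$. Revealing $X$ and using the Poisson Hellinger bound then gives $\mathrm{TV}^2\le CNd\,|\theta-\theta'|$. ∎

## E Proof of Theorem 5.1

Regard each matrix as an integral operator on $L^2(F)$. Let $W_i$ be the span of the conditional densities, given the root position, of rooted trees with at most $i$ edges carrying elements of $\mathcal S$. These form the smallest increasing sequence of spaces satisfying
$$1\in W_0,\qquad W_iW_j\subseteq W_{i+j},\qquad\mathcal SW_i\subseteq W_{i+1}.\tag{8}$$
Cutting a tree at the edge carrying $H$ shows that the order of $H$ is
$$\min\{1+i+j:\ \langle W_i,HW_j\rangle\ne0\}.\tag{9}$$
Write $W_\infty=\bigcup_iW_i$. In both constructions below, $S$ takes only the values $A$ and $A+H$, and $\epsilon>0$ is small.

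**Every order occurs.** Let $q_0,q_1,\dots$ be the orthonormal Legendre polynomials of a uniform variable. Given $k$, choose $i,j$ with $i+j=k-1$ and $0\le j-i\le1$. Let the coordinates of $x$ be the distinct functions among $q_0,q_1,q_i,q_j$, and put
$$A=\tfrac12\,q_0\otimes q_0+\epsilon(q_0\otimes q_1+q_1\otimes q_0),\qquad H=\epsilon(q_i\otimes q_j+q_j\otimes q_i).$$
Both operators raise degrees by at most one, and $A1$ has degree one. By (8), $W_a$ is the space of polynomials of degree at most $a$. By (9), the order is $k$.

**Upper bound for block models.** Functions on the blocks form the algebra $\mathbb R^D$. Suppose that $\mathcal A$ is a unital subalgebra of dimension $a$ with $\mathcal A\subseteq W_{\ell(a)}$. The constants are such a subalgebra. If $\mathcal A$ is invariant under $\mathcal S$, then $W_\infty=\mathcal A$.

Otherwise, there is $f\in W_{\ell(a)+1}\setminus\mathcal A$. Let $E=\mathcal A+\mathbb Rf$, and let the algebra $\mathcal A'$ generated by $E$ have dimension $a+n$. The spans of products $E\subseteq E^2\subseteq\cdots$ increase strictly until they reach $\mathcal A'$. Hence
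$$\mathcal A'=E^n\subseteq W_{n(\ell(a)+1)}\subseteq W_{\ell(a+n)} .$$
Iterating gives $W_\infty=W_{\ell(D)}$. By (9), every finite order is at most $2\ell(D)+1$.

**Attaining the bound.** Choose positive integers $k_1+\dots+k_r=D-1$ such that the recursion $l_0=0$, $l_i=k_i(l_{i-1}+1)$ ends at $l_r=\ell(D)$. Give the blocks equal probabilities. Starting from $C_0=[D]$, remove $k_i$ blocks from $C_{i-1}$ to obtain $C_i$. Let $f_i$ take the values $1,\dots,k_i$ on the removed blocks and $0$ elsewhere. Let $\mathcal A_i$ be the algebra of functions that are constant on $C_i$.

For $1\le a\le k_i$, let $q_{ia}$ be the orthogonal polynomial of degree $a$ in $f_i$ on $C_{i-1}$, extended by zero and normalized. Together with $1$, these functions form an orthonormal basis. Give $1$ weight $0$ and give $q_{ia}$ weight $a(l_{i-1}+1)$. Let $\tilde W_j$ be the span of the basis vectors of weight at most $j$.

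These spaces satisfy $\tilde W_j\tilde W_{j'}\subseteq\tilde W_{j+j'}$. Indeed, if $i'<i$, then $q_{i'a'}q_{ia}$ is a multiple of $q_{ia}$. Also, $q_{ia}q_{ia'}$ is a combination of $1_{C_{i-1}}\in\mathcal A_{i-1}=\tilde W_{l_{i-1}}$ and the $q_{ib}$ with $b\le a+a'$.

Set $p_0=1$ and $p_i=q_{ik_i}$, so that $p_i$ has weight $l_i$. Define
$$A=\tfrac12\,1\otimes1+\epsilon\sum_{i=1}^r(p_{i-1}\otimes q_{i1}+q_{i1}\otimes p_{i-1}),\qquad H=\epsilon\,p_r\otimes p_r .$$
Both operators raise weights by at most one, so $W_j\subseteq\tilde W_j$ by (8). Thus $p_r\perp W_j$ for $j<\ell(D)$, and the order is at least $2\ell(D)+1$.

The order is also finite. If $\mathcal A_{i-1}\subseteq W_\infty$, then $Ap_{i-1}\in\epsilon q_{i1}+\mathcal A_{i-1}$ gives $q_{i1}\in W_\infty$. Together with $\mathcal A_{i-1}$, this function generates $\mathcal A_i$. By induction, $p_r\in W_\infty$. The upper bound now shows that the order equals $2\ell(D)+1$.

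**Growth.** The recursion gives $\ell(D)\ge3\ell(D-3)$ for $D\ge4$. Conversely, $n\le3^{n/3}$ for every positive integer $n$, so
$$\ell(D)=\sum_{i=1}^rk_i\cdots k_r\le\sum_{j=1}^{D-1}3^{j/3}.$$
Hence $2\ell(D)+1\asymp3^{D/3}$. ∎
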